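# Decay Schedules Can Force Exponentially Small Learning Rates in AdaDelta

Claude

*Autonomous unpublished manuscript*

## Abstract

We study full-batch discrete AdaDelta with stability term $\varepsilon$, zero-initialized averages, and decay coefficients that may vary with the step and the parameter. The loss is exponential or logistic, and starts low enough to certify perfect training accuracy. In the continuous-time limit, the decay schedule then has no effect on the implicit regularization. We determine how small the learning rate must be for this robustness to hold in discrete time. For linear predictors on data in the unit ball, every learning rate at most $e^{-7/\varepsilon}$ gives margin maximization under every schedule that eventually forgets the past. This is tight up to the constant in the exponent. For each small $\varepsilon$ there is a dataset of six examples on which, for every learning rate between $e^{-c/\varepsilon}$ and $1$, some such schedule makes the loss grow exponentially. For non-smooth homogeneous networks, no learning rate suffices: on a two-parameter ReLU network, one scalar schedule of period three destroys perfect accuracy at every learning rate.

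## 1 Introduction

When many parameter vectors fit the training data, the optimization algorithm decides which one is learned. For separable classification, gradient descent on linear predictors selects the maximum-margin direction (Soudry, Hoffer, Nacson, Gunasekar, and Srebro, 2018). On definable homogeneous networks, once the loss is small, gradient flow selects a Karush-Kuhn-Tucker direction of the same problem (Lyu and Li, 2020; Ji and Telgarsky, 2020). Wang, Meng, Chen, and Liu (2021) carried this line of work over to RMSProp and AdaGrad.

Englert, Lazić, and Semler (2024) treated AdaDelta (Zeiler, 2012), generalized so that its decay coefficients follow a schedule that may differ across the parameters. Their main theorem concerns a continuous-time limit. It states that the implicit regularization and the convergence rates are the same for all schedules that satisfy a mild divergence condition. They left open a version for the discrete algorithm, which leads to the question:

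*For which learning rates does discrete AdaDelta maximize the margin regardless of its decay schedule?*

**Our contributions.** We answer this for equal stability terms $\varepsilon\le1$ and zero-initialized averages.

- For linear predictors on data in the unit ball, we prove that a learning rate $\eta\le e^{-7/\varepsilon}$ suffices in every dimension.
- Our main result is a matching lower bound. For small $\varepsilon$, on a dataset that depends on $\varepsilon$, every $\eta\in[e^{-c/\varepsilon},1]$ is defeated by some coordinate-wise schedule.
- Oscillation of the schedule is responsible: for monotone schedules, $\eta\le\varepsilon/4$ suffices in the same linear setting.
- We give a ReLU network in the class of Englert et al. on which a fixed periodic scalar schedule fails for every $\eta>0$, although every constant coefficient succeeds for small $\eta$.

The cause is that AdaDelta's numerator lags one step behind its denominator. The lag disappears in the continuous-time limit, where one minus the decay coefficient is scaled down with the learning rate. Our examples therefore do not contradict the result for the flow. They show how far it extends to the algorithm.

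**Further related work.** Bock and Weiß (2021) proved local convergence of discrete AdaDelta with a constant coefficient. Wang et al. (2021) also treated discrete RMSProp and AdaGrad under smoothness and step-size assumptions. For Adam, Fan and Szepesvári (2026) quantified how a small stability term delays Euclidean margin maximization, and Gronich and Vardi (2026) showed that without that term the bias depends on the learning rate schedule.

Reddi, Kale, and Kumar (2018) and Zhang, Chen, Shi, Sun, and Luo (2022) gave non-convergence examples for Adam in which the sampled loss changes between steps. Our three-step cycles share with the former the pattern of one large gradient and two small ones. However, our loss is fixed, and the failure comes from growth of the numerator, which has no analogue in Adam. Instability caused by switching between stable systems is classical (Liberzon, 2003), and Banman, Peet-Pare, Hegde, Fyshe, and White (2022) found parametric resonance in momentum methods under covariate shift. We know of no earlier lower bound of this kind for AdaDelta.

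## 2 Preliminaries

**Basic notation.** Products, quotients, roots and inequalities of vectors are component-wise, and $\|\cdot\|$ is the Euclidean norm. We write $\mathbf 1$ for the all-ones vector and $e_j$ for the standard basis vectors. When discussing a single step, we drop the step index, mark the next value by a prime, and use subscripts for coordinates.

**Predictor and loss functions.** The total loss is $\mathcal L(w)=\sum_i\ell(m_i)$, where $m_i=y_i\Phi(w,x_i)$ are the margins and $\ell(m)$ is $e^{-m}$ or $\log(1+e^{-m})$. Both choices satisfy
$$\ell''\le|\ell'|\le\ell\ \text{ on }\mathbb R,\qquad \ell\le2|\ell'|\le4\ell''\ \text{ on }[0,\infty).\tag{1}$$
In particular, $\log|\ell'|$ is 1-Lipschitz. We put $\Lambda=\sum_i|\ell'(m_i)|$ and $\mathcal L_k=\mathcal L(w_k)$. Except in Section 4, we assume the following.

**Assumption 1.** *The predictor is $\Phi(w,x)=\langle w,x\rangle$, all $\|x_i\|\le1$, and $\mathcal L_0<\ell(0)$.*

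The data are then separable. Let $\gamma_*>0$ be the maximum margin, which is attained by a unique unit vector.

**Generalized AdaDelta.** We use Procedure 1 of Englert et al. with both stability terms equal to $\varepsilon\in(0,1]$ and both averages initialized to zero, as in PyTorch. It is convenient to absorb $\varepsilon$ into the averages.

> **Procedure 1.** Given a schedule $\rho_k\in[0,1]^p$, let $\alpha_k=1-\rho_k$. Let $d_k$ be the gradient of $\mathcal L$ at $w_k$, and let $D_k=\varepsilon+d_k^2$. Starting from $G_0=H_0=\varepsilon\mathbf 1$, each step computes
> $$G'=\rho G+\alpha D,\qquad a=\sqrt{H/G'},\qquad H'=\rho H+\alpha(\varepsilon+a^2d^2),\qquad w'=w-\eta\,a\,d.$$

We call $a$ the *adapter* and $r=\sqrt{H/G}$ the *stored adapter*. They coincide when $\alpha=0$. Always $G,H\ge\varepsilon$, and since $\alpha d^2\le G'$,
$$H'\le2H.\tag{2}$$

Our condition on schedules is the discrete form of Assumption 2.(i) of Englert et al.

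**Assumption 2.** *$\sum_k\alpha_k=\infty$ in every coordinate.*

**Descent.** We shall use a standard estimate.

**Proposition 1.** *For a linear predictor with all $\|x_i\|\le1$, let $\mathcal L(w)<1$ and $w'=w-bd$, where $0<b\le\mathbf 1$. Then $\|d\|<1$, the loss does not increase along the segment $[w,w']$, and*
$$\mathcal L(w)-\mathcal L(w')\ge\big(1-\tfrac12\mathcal L(w)\big)\langle b,d^2\rangle,\qquad\|d'-d\|\le\|bd\|.$$

*Proof.* By (1), the gradient and the Hessian have norm at most $\mathcal L$. As long as the loss has stayed at most $\mathcal L(w)$, its derivative at $w-\theta bd$ with respect to $\theta$ is at most $-(1-\theta\mathcal L(w))\langle b,d^2\rangle$. For $d\neq0$ this is negative on $[0,1]$, so the bound holds on the whole segment. Integration gives both inequalities. □

## 3 Main result

**Theorem 2.** *The following hold for Procedure 1 with either loss.*

*(i) Under Assumptions 1 and 2, if $\eta\le e^{-7/\varepsilon}$, then $\mathcal L_k=\Theta(1/k)$, $\|w_k\|=\Theta(\log k)$, and $w_k$ converges in direction to the maximum-margin separator.*

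*(ii) There are absolute constants $c,\varepsilon_0>0$ such that, for every $\varepsilon\le\varepsilon_0$, some dataset of six examples in $\mathbb R^6$ and some $w_0$ satisfy Assumption 1 and have the following property. For every $\eta\in[e^{-c/\varepsilon},1]$, there is a schedule satisfying Assumption 2 under which, for all large $k$, the iterate $w_k$ misclassifies a training example and $\mathcal L_k\ge1.01^k$.*

*Remark 3.* In this setting the AdaDelta flow is exactly gradient flow for every schedule, by Lemma 5 of Englert et al. The proof of Lemma 4 below also shows that gradient descent needs only $\eta\le1$. Likewise RMSProp, whose adapter is $1/\sqrt{G'}$, needs only $\eta\le\sqrt\varepsilon$ under every schedule satisfying Assumption 2. The schedule in part (ii) depends on $\eta$, differs across coordinates, and takes the values $0$ and $1$ among others.

**The upper bound.** Part (i) follows from the next two lemmas. The margin estimate in the first is a standard argument (cf. Gunasekar, Lee, Soudry, and Srebro, 2018).

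**Lemma 4.** *Under Assumptions 1 and 2, if $\eta a_k\le\mathbf 1$ for all $k$, then the conclusions of Theorem 2.(i) hold.*

*Proof.* By Proposition 1 the loss decreases and $G_k\le2$. Hence $a_k\ge\sqrt{\varepsilon/2}$ and $\sum_k\|d_k\|^2<\infty$. Since $\mathcal L\ge\|d\|\ge\gamma_*\Lambda\ge\gamma_*\mathcal L/2$, the loss tends to zero. Now $G_k-\varepsilon$ and $H_k-\varepsilon$ are moving averages of sequences that tend to zero, so they tend to zero by Assumption 2. Thus $a_k\to\mathbf 1$.

Proposition 1 and convexity give $\mathcal L_k-\mathcal L_{k+1}=(1+o(1))\eta\|d_k\|^2=\Theta(\mathcal L_k^2)$, so $\mathcal L_k=\Theta(1/k)$. As $\Lambda/\mathcal L\to1$, they also give
$$\log(\mathcal L_k/\mathcal L_{k+1})\ge(1-o(1))\,\gamma_*\|w_{k+1}-w_k\|.$$
Summing, $\gamma_*\|w_k\|\le(1+o(1))\log(1/\mathcal L_k)$. On the other hand, $\gamma_*\|w_k\|\ge\min_im_i\ge\ell^{-1}(\mathcal L_k)=(1-o(1))\log(1/\mathcal L_k)$. So $\|w_k\|=\Theta(\log k)$ and the normalized margin tends to $\gamma_*$. Uniqueness of the maximizer finishes the proof. □

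The second lemma says that every doubling of the adapter bound must be paid for by a decrease of order $\varepsilon$ in the loss.

**Lemma 5.** *Under Assumption 1, if $\eta\le e^{-7/\varepsilon}$, then $\eta a_k\le\mathbf 1$ for all $k$ and all schedules.*

*Proof.* In each coordinate let $\Psi=H\max\{1,D/G\}$. We claim that
$$H'\max\{1,D/G'\}\le\max\{\Psi,D\}.\tag{3}$$
If $D\ge G$, then $G\le G'\le D$ and $H'\le\rho r^2G+\alpha(\varepsilon+r^2d^2)\le\max\{r^2,1\}G'$. If $D<G$, then $G'\ge D$ and $H'\le\rho H+\alpha\big(\frac\varepsilon DD+\frac{d^2}DH\big)\le\max\{H,D\}$. Both cases give (3).

Let $M=\max\{2,\max_j\Psi_j\}$ and $A=\max_ja_j$, so that $A^2\le M/\varepsilon$. We show by induction that $\mathcal L_k\le\mathcal L_0$ and
$$M_k\le2\exp\big(12(\mathcal L_0-\mathcal L_k)/\varepsilon\big).$$
This holds initially, since then $\Psi=D\le2$. If it holds at some step, then $\eta^2A^2\le(2/\varepsilon)e^{-2/\varepsilon}\le1$, so Proposition 1 applies. By (2), we have $H'/G'\le2a^2$. Together with (3) and $D\le2$, this gives
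$$\begin{aligned}\Psi_j'-M&\le2a_j^2\,|d_j'^2-d_j^2|\\&\le2a_j^2\big(2\eta|d_j|\,\|ad\|+\eta^2\|ad\|^2\big)&&\text{by Proposition 1}\\&\le6\eta A\|ad\|^2&&\text{since }a_j|d_j|\le\|ad\|,\ \eta A\le1\\&\le6A^2\eta\langle a,d^2\rangle\\&\le12(M/\varepsilon)(\mathcal L-\mathcal L')&&\text{by Proposition 1.}\end{aligned}$$
Hence $M'\le M\exp(12(\mathcal L-\mathcal L')/\varepsilon)$. □

Schedules that oscillate little obey a polynomial bound, whatever the predictor.

**Lemma 6.** *In any coordinate, if $\sum_k\max\{\rho_{k+1}-\rho_k,0\}\le T$, then $H\le2B(B/\varepsilon)^T$ for as long as $D\le B$.*

*Proof.* Substituting $\alpha d^2=G'-\rho G-\alpha\varepsilon$ gives
$$H'=H\big(1+\rho(1-G/G')\big)+\alpha\varepsilon(1-H/G').$$
If $H\ge G'$, this is at most $H(G'/G)^\rho$ by convexity of $x\mapsto x^{-\rho}$. Otherwise $H'\le2G'$ by (2). So $Z=H(B/G)^\rho$ satisfies $H'(B/G')^\rho\le\max\{Z,2B\}$. Replacing $\rho$ by $\rho'$ costs a factor of at most $(B/\varepsilon)^{\max\{\rho'-\rho,0\}}$. Since $Z_0\le B$ and $H\le Z$, the lemma follows. □

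Taking $B=2$ and using Proposition 1 inductively, we see that for such schedules Theorem 2.(i) holds whenever $\eta\le\frac12(\varepsilon/2)^{(1+T)/2}$. Monotone schedules have $T\le1$.

**The dataset for the lower bound.** We build a valley of slope of order $\sqrt\varepsilon$, in which the schedule can multiply the adapter by a constant at a cost of $O(\varepsilon)$ in the loss. This can be repeated $\Omega(1/\varepsilon)$ times. Once the adapter is of order $1/\eta$, a three-step cycle throws the iterates out of the valley.

Index the coordinates by $\mathbb Z_6$, and let $Q_{ij}=\frac13\cos(\pi(i-j)/3)$, with columns $q_j$. This is the orthogonal projection onto a plane $V\perp\mathbf 1$, and
$$q_{j+3}=-q_j,\qquad q_{j-1}+q_{j+1}=q_j,\qquad\textstyle\sum_{i\in\{1,3,5\}}q_iq_i^\top=Q/2.$$
The examples are $z_i=q_i+\gamma\mathbf 1$ for $i=1,3,5$, all labelled $+1$, with multiplicities $(\mu_1,\mu_3,\mu_5)=(1,4,1)$. Put $p_i=\mu_i|\ell'(m_i)|$. Then
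$$d=-\gamma\Lambda u,\quad\text{where }u\in\mathbf 1+V,\qquad p_i=\Lambda/3+2\gamma\Lambda(u_i-1).\tag{4}$$
The three $z_i$ are linearly independent, so we can choose the initial point to make every $p_i=1/10$. Then $u=\mathbf 1$, $\Lambda=0.3$, and $\mathcal L\le0.6<\ell(0)$.

We fix small absolute constants $\sigma$, $\tau$, $\zeta$ in this order, take $\varepsilon$ sufficiently small in terms of them, and set
$$\gamma=\sqrt\varepsilon/\zeta.$$
Until the final rescaling, we assume $\eta\le\tau/16$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $\sigma$ and $\tau$ only, and those in $O_\zeta(\cdot)$ also on $\zeta$. We write $X\approx Y$ for $X=(1+O(\zeta))Y$ component-wise.

For $b>0$, let $\|v\|_b^2=\langle b,v^2\rangle$, and let $u^*(b)$ minimize $\|\cdot\|_b$ on $\mathbf 1+V$. It is characterized by $Q(b\,u^*(b))=0$. It is smooth in $b$ and invariant under scaling $b$, and linearizing the characterization gives
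$$\log u^*(e^\beta)=-Q\beta+O(\|\beta\|^2).\tag{5}$$

Call a step *regular at scale $s\ge1$* if:

- $1/100\le\mathcal L<\ell(0)$;
- $\|u\|\le U$, where the constant $U$ depends only on $\tau$ and is fixed below;
- $a\approx sb$ for some $b\in[\tau/2,6]^6$ with $\eta sb\le1/2$.

In a regular step the normalized gradient $u$ is attracted to $u^*(b)$.

**Lemma 7.** *There is $c_1=\Omega(1)$ such that, in a regular step,*
$$\|u'-u^*(b)\|_b\le(1-c_1\eta s)\|u-u^*(b)\|_b+O(\zeta\eta s).$$
*Consequently $\|u'\|_b\le\max\{\|u\|_b,2\|\mathbf 1\|_b\}$.*

*Proof.* Let $N=\sum_i\nu_iz_iz_i^\top$ be the average Hessian along the step, so that $\Lambda'u'=\Lambda(u-\eta N(au))$. The step has length $O(\gamma)$ and keeps the margins positive. By (1) and (4), each $\nu_i$ therefore lies between an absolute positive constant and $1$.

Take inner products with $\mathbf 1$. Since $\langle\mathbf 1,u\rangle=\langle\mathbf 1,u'\rangle=6$ and $N\mathbf 1=O(\gamma)$, we get $\Lambda'/\Lambda=1+O(\gamma\eta s)$. Put $K=\sum_i\nu_iq_iq_i^\top=N+O(\gamma)$ and $v=u-u^*(b)\in V$. Since $K(b\,u^*(b))=0$ and $\gamma\le\zeta$,
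$$v'=v-\eta sK(bv)+O(\zeta\eta s).$$
From $\Omega(1)Q\preceq K\preceq I$ and $\eta sb\le1$, we obtain
$$\|v-\eta sK(bv)\|_b^2\le\|v\|_b^2-\eta s\langle bv,K(bv)\rangle\le\|v\|_b^2-\Omega(\eta s)\|Q(bv)\|^2.$$
Also $\|Q(bv)\|\,\|v\|\ge\langle bv,v\rangle$, which gives the first claim. It implies $\|v'\|_b\le\max\{\|v\|_b,O(\zeta)\}$. The second claim follows because $\|u\|_b^2=\|u^*(b)\|_b^2+\|v\|_b^2$ and $\|u^*(b)\|_b\le\|\mathbf 1\|_b$. □

**Four operations.** Call a state *balanced* if $\|u-u^*(r)\|=O(\zeta)$. Our schedule is assembled from the operations below. Coordinates outside the set $J$ use $\alpha=0$, and so keep their $G$ and $H$.

**Lemma 8.** *Suppose all steps so far, and those described here, are regular, the latter at scale $s$.*

- ***Wait.*** *Using $\alpha=0$ for $\lceil\log(1/\zeta)/(c_1\eta s)\rceil$ steps leads to a balanced state.*
- ***Damp $J$.*** *Given targets $2\le\bar r_j\le r_j$ of order $s$, use $\alpha_j=\zeta^7$ while $r_j>\bar r_j$, and $\alpha_j=0$ afterwards. Then $r_j$ decreases monotonically, and $r_j\approx\bar r_j$ after $O_\zeta(1)$ steps.*
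- ***Charge $J$.*** *From a balanced state with $u^*(r)\ge\tau$, use $\alpha=\zeta^7$ on $J$ for $\lceil\zeta^{-7}\log(1/\zeta)\rceil$ steps. Then $r$ changes by a factor $\approx1$, the state stays balanced, and finally $G\approx(\gamma\Lambda u)^2$ on $J$.*
- ***Reset $J$.*** *From a balanced state with $u^*(r)\ge\tau$, and with $r=\Theta(s)$ and $G=\Theta(\gamma^2)$ on $J$, use $\alpha=1$ on $J$ for one step. Then $G'\approx(\gamma\Lambda u)^2$ and $r'\approx a\approx r\sqrt G/(\gamma\Lambda u)$ on $J$.*

*Each operation changes $\Lambda$ by a factor $\approx1$ and lowers the loss by $O_\zeta(\varepsilon)$.*

*Proof.* The claim about waiting follows from Lemma 7. For a reset, $G'=D$ and $H'=\varepsilon+Hd^2/D$, where both $\varepsilon/D$ and $\varepsilon/H$ are $O(\zeta^2)$.

For the other two operations, let $R=r^2$. Substituting $\rho G=G'-\alpha D$ into the formula for $H'$ gives
$$R'=R-\frac{\alpha\varepsilon}{G'}(R-1)-\alpha^2R\,\frac{d^2(D-G)}{G'^2}.\tag{6}$$
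This is the discrete form of Lemma 5 of Englert et al., and its last term is the effect of the lag. Regularity gives $\varepsilon\le G,D\le O(\varepsilon/\zeta^2)$. So for $\alpha=\zeta^7$ we have $a\approx r$, and the last term of (6) is $O(\alpha\zeta^3R)$.

While damping, $R\ge4$, so $1-2\alpha\le R'/R\le1-\Omega(\alpha\zeta^2)$. This proves that claim.

While charging, as long as $r$ is within a factor $1\pm\zeta$ of its initial value, Lemma 7 keeps the state balanced, and so $\varepsilon/D=O(\zeta^2)$. Moreover,
$$\alpha D/G'=\alpha G/G'+1-G/G'\le2\alpha+\log(G'/G).$$
Summing gives $\sum\alpha\varepsilon/G'=O(\zeta^2\log(1/\zeta))$. By (6), the total relative change of $R$ has the same bound, so $r$ does stay within the factor $1\pm\zeta$. At the end, the initial value of $G$ has weight at most $\zeta$, and the rest of the weight is on values $D\approx(\gamma\Lambda u^*(r))^2$.

Finally, each operation moves $w$ along a path of length $O_\zeta(\gamma)$, on which the gradient is $O(\gamma)$. So the loss changes by $O_\zeta(\gamma^2)=O_\zeta(\varepsilon)$, and $\log\Lambda$ varies by $O_\zeta(\gamma)\le\zeta$. The latter also completes the claim about $G$ after charging. □

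Thus a reset multiplies the adapter by the factor by which the gradient has fallen, whereas charging absorbs a rise of the gradient almost for free. The next lemma turns this asymmetry into growth in all six coordinates.

**Lemma 9.** *Suppose the state is balanced, $r\approx s\mathbf 1$, $s\ge4$, and $\eta s<1/8$. Provided the loss stays at least $1/100$, a fixed number of operations leads to a balanced state with $r\approx e^{\sigma/8}s\mathbf 1$. The constants in this conclusion do not depend on those in the hypothesis.*

*Proof.* For $j=0,\dots,5$ in turn, let $J=\{j-1,j,j+1\}$ and perform the following pass.

1. Charge all coordinates.
2. Damp coordinate $j+3$ by the factor $e^{-\sigma}$, and wait.
3. Three times, reset $J$ and wait.

By Lemma 8 and smoothness of $u^*$, the successive values of $r/s$ agree up to $\approx$ with an ideal sequence, which starts at $\mathbf 1$ and depends only on $\sigma$. If pass $j$ starts at $b^{(0)}$, then $b^{(1)}=b^{(0)}\exp(-\sigma e_{j+3})$, and for $n=1,2,3$,
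$$b^{(n+1)}=b^{(n)}\,\frac{u^*(b^{(n-1)})}{u^*(b^{(n)})}\ \text{ on }J,\qquad b^{(n+1)}=b^{(n)}\ \text{ elsewhere.}$$
Let $\beta_n=\log(b^{(n+1)}/b^{(n)})$. By (5), $\beta_n$ is the restriction of $Q\beta_{n-1}$ to $J$, up to an error of at most an absolute constant times $\sigma^2$.

Now $Q\beta_0=\sigma q_j$. The restriction of $q_j$ to $J$ is $f_j=\frac16e_{j-1}+\frac13e_j+\frac16e_{j+1}$, and $Qf_j=q_j/2$. To first order, the three resets therefore contribute $\sigma f_j$, $\sigma f_j/2$ and $\sigma f_j/4$. Over all six passes, the first-order change of $\log b$ is
$$\sigma\sum_j\Big(\frac74f_j-e_{j+3}\Big)=\sigma\Big(\frac74\cdot\frac23-1\Big)\mathbf 1=\frac\sigma6\,\mathbf 1.$$
Fix $\sigma$ so small that the exact ideal change is at least $\sigma/7$ in each coordinate, and that all ideal vectors $b$ and $u^*(b)$ lie in $[2/3,3/2]^6$. For small $\zeta$, all damping targets exceed $2$, and after the six passes $r\ge e^{\sigma/8}s\mathbf 1$. Damp all coordinates to $e^{\sigma/8}s$ and wait. These last two operations erase the accumulated errors.

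It remains to justify regularity. The bounds on $a$ follow from those on the ideal sequence. The second claim of Lemma 7 applies throughout each operation with a fixed or decreasing $b$. So each operation increases $\max\{\|u\|,1\}$ by at most a factor depending only on $\tau$. Here and in the next lemma, at most three operations separate consecutive balanced states. We can thus fix $U$ in terms of $\tau$ so that $\|u\|\le U$ holds by induction on the steps. □

Repeating this round brings the adapter up to order $1/\eta$. We then single out coordinate $0$.

**Lemma 10.** *There is $c'>0$, depending only on $\sigma,\tau,\zeta$, such that for every $\eta\in[e^{-c'/\varepsilon},\tau/16]$ some finite schedule reaches a state with the following properties. All margins lie in an absolute compact interval, and with $S=\eta\sqrt{H_0}$,*
$$S=\Theta(\gamma),\qquad\tau S\le-d_0\le25\tau S,\qquad\eta\sqrt{H_j}\le3\tau S\quad(j\ne0).$$

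*Proof.* Initially $r=u=\mathbf 1$. Working at scale $1$, charge all coordinates, so that $G\approx(0.3\gamma)^2\mathbf 1$. Then use $\alpha=0$ until $\Lambda\le0.06$. This happens because until then each step lowers the loss by at least a fixed amount. At that point $\Lambda\approx0.06$, and the state is still balanced by Lemma 7. Resetting all coordinates gives $r\approx5\cdot\mathbf 1$. Damp them to $4$ and wait. Now $\mathcal L\ge\Lambda\ge0.05$.

Apply Lemma 9 until $\eta s\in[1/8,1/4]$. Then charge all coordinates, damp every $j\ne0$ to $\tau s\ge2$, wait, and charge every $j\neq0$. This takes $O(\log(1/\eta))$ operations, each lowering the loss by $O_\zeta(\varepsilon)$. So the loss stays above $1/100$ if $c'$ is small.

The final state is balanced, with
$$u\approx u^*(1,\tau,\dots,\tau)=\mathbf 1-\frac{3(1-\tau)}{1+2\tau}\,q_0.$$
The entry of this vector at $0$ is $3\tau/(1+2\tau)$, and its other entries lie in $[1/2,2]$. Also $\sqrt{H_0}\approx s\gamma\Lambda$, and $\sqrt{H_j}\approx\tau s\gamma\Lambda u_j$ for $j\ne0$. The displayed bounds follow. The margins are positive, and they are bounded above because $p_i\ge1/700$ by (4). □

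**Leaving the valley.** The four copies of $z_3$ make one wall of the valley steeper than the other. Our last lemma uses this to increase $H_0$ forever.

**Lemma 11.** *From the state in Lemma 10, the schedule can be continued so that Assumption 2 holds and, for all large $k$, some margin of $w_k$ is at most $-1.01^k$.*

*Proof.* Let $w^\circ$ and $S^\circ$ be the values of $w$ and $S$ in that state. Consider the loss on the line $w^\circ+\mathbb Re_0$. Within distance $2$ of $w^\circ$, its second derivative lies between absolute constants $c_2,C_2>0$. Its slope at $w^\circ$ is $O(\gamma)$, so it has a minimizer within distance $1$.

Let $x$ be coordinate $0$ measured from that minimizer, and let $\bar m_i$ be the margins there. The slope along the line is
$$F(x)=4(\tfrac13-\gamma)\big|\ell'(\bar m_3-(\tfrac13-\gamma)x)\big|-(\tfrac16+\gamma)\sum_{i=1,5}\big|\ell'(\bar m_i+(\tfrac16+\gamma)x)\big|.$$
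It is increasing, with $F(0)=0$ and $|F(x)|\ge c_2\min\{|x|,1\}$. Also $|F(x)|\le C_2|x|$ on $[-1,1]$.

There is an absolute $X\ge1$ such that $F(x)\ge3|F(-x)|$ for $x\ge X$. For the logistic loss this holds because the two limits are $\frac43-4\gamma$ and $-\frac13-2\gamma$. For the exponential loss it holds because the two growth rates are $\frac13-\gamma$ and $\frac16+\gamma$. Put $t=\min\{1/20,\,c_2/(12C_2X)\}$. Treating $S\ge2X$ and $S<2X$ separately gives
$$F(S/2)\ge3|F(-2tS)|\quad\text{for all }S>0.\tag{7}$$

*The other coordinates.* For $j\ne0$, use $\alpha_j=1$ forever. Then $H_j'\le H_j+\varepsilon$, and each step has length at most $\eta\sqrt{H_j}$. Over the first $3n+3$ steps, these five coordinates therefore move a distance $Y\le3\sqrt5\,\tau S^\circ(3n+3)^{3/2}$. Since $t$ and $c_2$ are absolute, we may fix $\tau$ so that $25\tau\le c_2t$ and
$$6Y\le\tfrac t4\,1.04^nS^\circ\quad\text{for all }n\ge0.\tag{8}$$
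This movement changes each margin by at most $Y$, as would a shift of $x$ by at most $6Y$. Each of the three terms of $F$ is increasing in $x$, so
$$F(x-6Y)\le d_0\le F(x+6Y).\tag{9}$$

*Coordinate $0$.* We proceed in cycles of three steps. At the start of cycle $n\ge0$, with $S=\eta\sqrt{H_0}$, we maintain
$$S\ge1.04^nS^\circ,\qquad-\tfrac32tS\le x\le0,\qquad F(-2tS)\le d_0\le-\tau S^\circ.\tag{10}$$
For $n=0$, this follows from Lemma 10 and $25\tau\le c_2t$. All gradients $d_0$ below have magnitude at least $\tau S^\circ=\Omega(\gamma)$. Hence $\varepsilon/d_0^2$ and $\varepsilon/H_0$ are $O(\zeta^2)$ uniformly in $n$. In particular, a step with $\alpha=1$ moves $x$ by $\approx S$ against the gradient and changes $S$ by a factor $\approx1$.

In the first step, use $\alpha=1$. It gives $S_1\approx S$, $x_1/S_1\in[0.9,1.01]$, and $G_0\approx d_0^2$. By (7)–(10), the new gradient $\tilde d$ satisfies $\tilde d\ge F(S/2)\ge3|d_0|$, so $\tilde d^2\ge8G_0$.

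In the second step, a choice of $\alpha$ gives $x_2=x_1-S_1\sqrt y$ and $S_2=\lambda S_1$, where
$$y=\frac{\tilde d^2}{(1-\alpha)G_0+\alpha(\varepsilon+\tilde d^2)},\qquad\lambda^2=1+\alpha(y-1)+\frac{\alpha\varepsilon}{H_0}.$$
Choose $\alpha$ so that $x_2=-(1+t)S_2$, that is,
$$\sqrt y=x_1/S_1+(1+t)\lambda.$$
Such an $\alpha$ exists by continuity. The left side is larger at $\alpha=0$, where $y\ge8$ and $\lambda=1$. It is smaller at $\alpha=1$, where $y<1$ and $\lambda\approx1$.

We claim that $\lambda>1.05$. We have $\lambda\ge0.99$ because $y\ge1-O(\zeta^2)$. If $\lambda\le1.05$, the last display gives $3.5\le y\le4.5$. Then $\frac29\le\frac1y\le\frac18+1.01\alpha$, so $\alpha\ge0.09$ and $\lambda^2\ge1.22$, a contradiction.

In the third step, the gradient is at most $F(-S_2)$, and we use $\alpha=1$. This gives $S_3\ge1.04S$ and $x_3=-(t+O(\zeta))S_3$. By (8) and (9), the next gradient lies in $[F(-2tS_3),F(-tS_3/2)]$. This restores (10).

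Every coordinate uses $\alpha=1$ infinitely often, so Assumption 2 holds. In a cycle $n\ge1$ that starts with the value $S$, each iterate has $|x|\ge3tS/4$ and $Y\le tS/24$. Some margin is therefore at most
$$O(1)-|x|/6+Y\le O(1)-\tfrac t{12}1.04^nS^\circ.$$
Since $1.04^{1/3}>1.01$, the lemma follows. □

*Proof of Theorem 2.(ii).* As $\ell(m)\ge-m$, Lemmas 10 and 11 prove the claim for $\eta\in[e^{-c'/\varepsilon},\eta_0]$, where $\eta_0=\tau/16$. To reach $\eta=1$, take the instance built for the stability term $\varepsilon/\eta_0$. Multiply its examples by $\sqrt{\eta_0}$, and divide its initial point by $\sqrt{\eta_0}$.

A run on the new instance with $(\eta,\varepsilon)$ has the same adapters and margins as a run on the old one with $(\eta_0\eta,\varepsilon/\eta_0)$. With $c=c'\eta_0/2$ and $\varepsilon$ small, $\eta\in[e^{-c/\varepsilon},1]$ implies $\eta_0\eta\in[e^{-c'\eta_0/\varepsilon},\eta_0]$. □

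## 4 A non-smooth example

Lemma 5 uses smoothness to charge changes of the gradient to the loss. At a ReLU kink the gradient changes for free, and the threshold drops to zero. For a constant $\kappa>0$, let
$$\Phi(w,x)=\big[w_2x_2+w_1x_1-(\kappa+1)[w_1x_1]_+\big]_+,$$
where $[\cdot]_+$ is the ReLU, with the usual convention that its derivative at $0$ is $0$. This predictor is Lipschitz, positively 1-homogeneous and semialgebraic, so it satisfies Assumption 1 of Englert et al. Take the single example $x=(\kappa\sqrt\varepsilon,\sqrt\varepsilon/\kappa)$ with label $+1$. Start from $w=(0,1/x_2)$, where $\mathcal L=\ell(1)<\ell(0)$.

**Theorem 12.** *For a sufficiently large absolute constant $\kappa$, either loss, and every $\varepsilon\in(0,1]$, the following hold for Procedure 1 on this instance.*

*(i) With any constant coefficient in $[0,1)$ and all sufficiently small $\eta$, the loss tends to $0$ and $w_k$ converges in direction to the maximum-margin direction $(0,1)$.*

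*(ii) With the scalar schedule $0,\frac56,0,\ 0,\frac56,0,\dots$ and any $\eta>0$, the iterates are eventually constant, with output $0$ and loss $\ell(0)$.*

*Proof.* Write $\Phi=[m]_+$, where $m=w_2x_2-\max\{-w_1x_1,\kappa w_1x_1\}$.

For part (i), the gradients are bounded. By Lemma 6 with $T=0$, the adapter therefore lies between positive constants independent of $\eta$. A nonzero $w_1$ always steps towards $0$, so $|w_1|=O(\eta)$. Since $w_2$ never decreases, $m$ stays positive for small $\eta$. Finally $w_2\to\infty$, because otherwise its increments would be bounded below.

For part (ii), consider the steps during which $0<m\le1$, so that $|\ell'(m)|\in[1/4,1]$. Then $d_1=-|\ell'(m)|x_1$ if $w_1\le0$, and $d_1=\kappa|\ell'(m)|x_1$ otherwise. Let $X=w_1/(\eta\sqrt\varepsilon)$ and $h=H_1/\varepsilon$. Up to relative errors $O(\kappa^{-2})$ in the step length and in $h'$:

- a step with $\rho=0$ from $X\le0$ gives $X'=X+\sqrt h$ and $h'=h+1$;
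- a step with $\rho=5/6$ from $X>0$, directly after such a step, gives $X'=X-\sqrt{6h}$ and $h'=(11h+1)/6$.

We claim that before each step with $\rho=5/6$, we have $\xi:=X/\sqrt h\in[0.6,0.8]$ and $y:=1/h\le0.55$. This holds the first time, when $(X,h)$ is close to $(1,2)$. Suppose it holds at some such time, and ignore the errors for now. The next two values of $X$ are at most $(0.8-\sqrt6+\sqrt{11.55/6})\sqrt h<-0.26\sqrt h$. So after three steps $h$ has grown by a factor of at least $11/6$, and $\xi$ has become
$$\tilde\xi=\frac{\sqrt6\,\xi-6+W}P,\qquad W=\sqrt{11+y}+\sqrt{11+7y},\qquad P=\sqrt{11+13y}.$$
For $y\in[0,0.55]$, we have $\frac8{13}\le\frac{dW}{dP}\le\frac8{13}\sqrt{1.65}<0.8$. Comparing with $y=0$ gives $W-0.6P\ge1.4\sqrt{11}$ and $W-0.8P\le1.2\sqrt{11}$. As $P<4.27$, it follows that $\tilde\xi\in[0.62,0.79]$.

For large $\kappa$ the slack absorbs the errors. This proves the claim, with $h$ growing by a factor of at least $1.8$ per period. Hence after $k\ge1$ steps, $|X|\ge\frac14\,1.8^{k/6}\ge\frac14\,1.1^k$.

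In the second coordinate, $d_2^2\le\varepsilon/\kappa^2$, so $H_2\le2\varepsilon$ by induction. Thus $w_2x_2$ grows by at most $2\eta\varepsilon/\kappa^2$ per step. After $k\ge1$ steps,
$$m\le1+\eta\varepsilon\big(2k/\kappa^2-\tfrac\kappa4\,1.1^k\big).$$
For large $\kappa$, the bracket is negative for all $k\ge1$ and tends to $-\infty$. So $m$ never exceeds $1$, and it eventually becomes nonpositive. From then on the gradient is zero. □

## 5 Conclusion

For linear predictors under Assumptions 1 and 2, the largest learning rate below which AdaDelta maximizes the margin under every decay schedule is $\exp(-\Theta(1/\varepsilon))$ in the worst case, as $\varepsilon\to0$. For non-smooth homogeneous networks it can be zero. A discrete theory at practical learning rates must therefore assume more, for instance that the schedule has bounded variation as in Lemma 6.

Theorem 2.(ii) is a worst-case asymptotic statement. Its dataset has margin $\Theta(\sqrt\varepsilon)$, and we have not estimated $c$ or $\varepsilon_0$. We leave open whether the exponential lower bound for linear predictors persists when all parameters share one schedule, or when the coefficients are confined to an interval such as $[0.9,1]$.

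### Broader Impact Statement

This work is theoretical. It identifies a failure mode that may be relevant when decay coefficients are cycled or tuned during training.
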